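# NESTED MINIMA OF NONLINEAR PROGRAMS WITH QUADRATIC GROWTH AND THE NUMBER OF TRIALS NEEDED FOR LOCAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear programs with $m$ inequality constraints and twice continuously differentiable data, at solutions that have a Lagrange multiplier and satisfy the quadratic growth condition. Without a constraint qualification, such solutions may accumulate at one another. We show that this accumulation can be nested at most $m$ times and that the bound is attained. We then construct $m+1$ parameter-free, first-order penalty methods such that, for each such solution, one of them converges to it linearly from every sufficiently close primal starting point. No family of $m$ methods of any kind converges locally to all such solutions of a certain $C^\infty$ program in one variable. A single method suffices for analytic data. For general data, the same method suffices outside a set of starting points whose measure within a small distance $t$ of the solution is at most $\exp(-\kappa/\sqrt t)$, for some $\kappa>0$.

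## 1. Introduction.

Local convergence theorems for degenerate nonlinear programs usually require more than a good starting point. Stabilized methods need a good initial multiplier, and exact penalty methods need a large enough penalty parameter. In this work we determine how much additional information is indispensable.

We consider the problem

$$\min_x f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

where $f:\mathsf R^n\to\mathsf R$ and $g:\mathsf R^n\to\mathsf R^m$. Let $P(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. We denote by $\mathcal S$ the set of points $x^*$ that have a Lagrange multiplier and satisfy the quadratic growth condition

$$\max\{f(x)-f(x^*),\,P(x)\}\ge\sigma\|x-x^*\|^2 \tag{1.2}$$

for some $\sigma>0$ and all $x$ near $x^*$. The multiplier set may be unbounded.

Anitescu [3] proved that, for $x^*\in\mathcal S$ and large $c$, the elastic program

$$\min_{x,\zeta} f(x)+c\zeta\quad\text{subject to } g_i(x)\le\zeta,\ \ i=1,\dots,m,\quad \zeta\ge0, \tag{1.3}$$

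has bounded multipliers and quadratic growth at $(x^*,0)$. Sequential quadratic programming (SQP) applied to (1.3) then converges linearly from a neighborhood that depends on $c$. He left the choice of $c$ open and mentioned trial and error as a possibility.

The test problem of [3] is Robinson's example [17],

$$\min_x x^2\quad\text{subject to } \pm x^6\sin(1/x)\le0 . \tag{1.4}$$

The points $1/(j\pi)$ accumulate at $0$, and all of them belong to $\mathcal S$, as does $0$. No single method can be locally convergent to all these points, since from $1/(j\pi)$, with $j$ large, it would have to converge to two different limits. This suggests two questions. How many times can such an accumulation be nested? And does some fixed number of trials always suffice?

By a *method* we mean any rule that assigns a sequence in $\mathsf R^n$ to each starting point $x^0\in\mathsf R^n$. A family of methods *covers* the program if each $x^*\in\mathcal S$ has a neighborhood such that, from every point of it, at least one of the methods converges to $x^*$. For $C^2$ data we prove the following.

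1. The depth of accumulation at $x^*\in\mathcal S$ is at most the corank of the active constraint gradients, and hence at most $m$ (Corollary 2.3). The corank bound is attained, after adding one variable, for every configuration of gradients that violates the Mangasarian-Fromovitz constraint qualification (Theorem 2.5).
2. There are $m+1$ explicit elastic SQP methods that cover every program, with linear convergence and a bounded penalty parameter. In general, $m$ methods do not suffice (Theorem 4.2). With $p$ additional equality constraints, the exact number is $m+\min\{n,p\}+1$ (Corollary 4.3).
3. One explicit method covers every analytic program. For general data, it fails near $x^*$ only on an exponentially thin set of starting points (Theorem 5.2).

Thus, for local linear convergence, the initial multiplier or the penalty parameter can be replaced by one integer between $0$ and $m$, and by nothing less.

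### 1.1. Previous Work and Framework.

The Lagrangian of (1.1) is $\mathcal L(x,\mu)=f(x)+\mu^Tg(x)$, which we use for $\mu\in\mathsf R^m$ of arbitrary signs. A feasible point $x$ is a Karush-Kuhn-Tucker (KKT) point if the set

$$\mathcal M(x)=\{\mu\ge0\mid\nabla_x\mathcal L(x,\mu)=0,\ \mu^Tg(x)=0\}$$

is not empty. The active set is $\mathcal A(x)=\{i\mid g_i(x)=0\}$, and the *corank* at a feasible point is

$$q(x)=|\mathcal A(x)|-\operatorname{rank}\{\nabla g_i(x)\mid i\in\mathcal A(x)\}. \tag{1.5}$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) fails exactly when the active gradients are positively dependent, that is, when a nontrivial nonnegative combination of them vanishes.

A direction $u$ is critical at a KKT point $x^*$ if $\nabla f(x^*)^Tu\le0$ and $\nabla g_i(x^*)^Tu\le0$ for $i\in\mathcal A(x^*)$. The classical second-order sufficient condition requires one $\mu\in\mathcal M(x^*)$ with $u^T\nabla^2_{xx}\mathcal L(x^*,\mu)u>0$ for all critical $u\neq0$. It implies (1.2), see [13] and [3, Lemma 3.1], but it is strictly stronger [2].

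A solution is an isolated KKT point under MFCQ and a second-order condition at all multipliers [17], and more generally under MFCQ and (1.2) [2]. MFCQ can be weakened to metric subregularity of the constraints [7]. We know of no earlier bound on the accumulation when all constraint qualifications fail.

Local convergence without a constraint qualification is known for the methods in [10, 14, 18], and recently in [12, 19]. These results require a starting multiplier near one that satisfies the classical second-order condition or, in some settings, is noncritical. The primal identification techniques of [16] assume MFCQ. The elastic mode is developed further in [4], and rules for updating the penalty parameter are given in [6].

We borrow several ideas:

- Estimating a rank from singular values and a residual comes from [14].
- Taking a logarithm of a residual comes from [9].
- Measuring complementarity by the products $|\mu_ig_i(x)|$ comes from [1].
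- Lemma 2.1 is a constrained form of the Bochnak-Łojasiewicz inequality [5], with the usual proof by curve selection.
- The passage from a step-length error bound to linear convergence is as in [2, 8].

### 1.2. Assumptions.

Unless more smoothness is specified, $f$ and $g$ are twice continuously differentiable. No constraint qualification, strict complementarity, or second-order condition at a single multiplier is assumed. All convergence results are local.

### 1.3. Notation.

- The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is the closed ball.
- The $n\times m$ matrix $\nabla g(x)$ has columns $\nabla g_i(x)$.
- Once $x^*$ is fixed, we write $f^*=f(x^*)$ and $e=\|x-x^*\|$.
- The letters $K$ and $\kappa$ denote positive constants that depend only on the program and on $x^*$. They may change from line to line. Likewise, $\omega$ denotes a nonnegative function with $\omega(t)\to0$ as $t\to0$.
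- For $T\subset\mathsf R^n$, let $T^{(0)}=T$, and let $T^{(j+1)}$ be the set of nonisolated points of $T^{(j)}$. The *depth* of $x$ in $T$ is the supremum of the $j$ for which $x\in T^{(j)}$.

## 2. Nested Accumulation of Solutions.

We first bound the change in the objective function by the KKT residual. The point $x^*$ in the next lemma is arbitrary.

**Lemma 2.1.** *Let $f,g$ be of class $C^k$, $k\ge2$. For all $x$ in a neighborhood of $x^*$ and all $\mu\in\mathsf R^m$,*

$$|f(x)-f^*|\le K\Big(e\,\|\nabla_x\mathcal L(x,\mu)\|+\sum_{i=1}^m|\mu_ig_i(x)|\Big)+(1+\|\mu\|_1)\,\omega(e)\,e^k. \tag{2.1}$$

*If $f,g$ are analytic near $x^*$, then (2.1) holds with $\omega=0$.*

**Proof** Denote by $R(x,\mu)$ the quantity in large parentheses. Suppose that the data are analytic and that the claim fails. Then there are $x^j\to x^*$ and $\mu^j$ with $R(x^j,\mu^j)<|f(x^j)-f^*|/j$. Consider the semianalytic set of points $(x,\lambda_0,\lambda,s)$ with $\lambda_0>0$, $s>0$, $\lambda_0^2+\|\lambda\|^2=1$, and

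$$e^2\|\lambda_0\nabla f(x)+\nabla g(x)\lambda\|^2+\sum_i\lambda_i^2g_i(x)^2<s^2\lambda_0^2(f(x)-f^*)^2 .$$

Normalizing $(1,\mu^j)$ shows that its closure contains a point with $x=x^*$ and $s=0$.

The curve selection lemma [15] states that a point in the closure of a semianalytic set is the value at $\tau=0$ of an analytic curve that lies in the set for small $\tau>0$. Take such a curve, and put $\mu(\tau)=\lambda(\tau)/\lambda_0(\tau)$ and $F(\tau)=f(x(\tau))-f^*$. For small $\tau>0$ we have $F(\tau)\ne0$ and

$$R(x(\tau),\mu(\tau))\le\sqrt{m+1}\,s(\tau)|F(\tau)|.$$

By comparing leading terms of power series, we obtain, for small $\tau>0$ and some $C$,

$$\tau|F'|\ge\tfrac12|F|,\qquad \tau\|x'\|\le C\|x-x^*\|,\qquad \tau|(g_i\circ x)'|\le C|g_i\circ x| .$$

Since $F'=\nabla_x\mathcal L(x,\mu)^Tx'-\sum_i\mu_i(g_i\circ x)'$, it follows that

$$\tfrac12|F|\le CR\le C\sqrt{m+1}\,s(\tau)|F|.$$

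This contradicts $s(0)=0$.

For $C^k$ data, apply the analytic case to the Taylor polynomials of degree $k$ at $x^*$. Replacing the polynomials by $f,g$ changes the values by $o(e^k)$ and the gradients by $o(e^{k-1})$, which gives (2.1). $\diamond$

To encode both the active set and the rank of the active gradients, we define

$$J(x)=\begin{bmatrix}\nabla g(x)\\ \operatorname{diag}(g(x))\end{bmatrix},\qquad b(x)=\begin{bmatrix}\nabla f(x)\\0\end{bmatrix}.$$

The vector $b(x)+J(x)\mu$ consists of $\nabla_x\mathcal L(x,\mu)$ and the products $\mu_ig_i(x)$. The kernel of $J(x)$ consists of the linear dependencies among the active gradients. At a feasible point, therefore, $\operatorname{rank}J(x)=m-q(x)$.

Fix any singular value decomposition of $J(x)$, with singular values $s_1(x)\ge\dots\ge s_m(x)$, and put $s_0=\infty$ and $s_{m+1}=0$. For $r=0,\dots,m$, let $V_r(x)$ be the span of the first $r$ right singular vectors. Let $\mu^r(x)$ minimize $\|b(x)+J(x)\mu\|$ over $V_r(x)$, and define

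$$\delta_r(x)=P(x)+\|b(x)+J(x)\mu^r(x)\|. \tag{2.2}$$

Then $\delta_0\ge\delta_1\ge\dots\ge\delta_m$. Since $J\mu^r$ is an orthogonal projection of $-b$,

$$\|\mu^r(x)\|\le\|\nabla f(x)\|/s_r(x)\quad\text{whenever } s_r(x)>0. \tag{2.3}$$

The next theorem needs growth only on the feasible set, and the growth may be of higher order.

**Theorem 2.2.** *Let $f,g$ be of class $C^k$ and let $2\le\ell\le k$. Suppose that $x^*$ is feasible and that, for some $\sigma>0$, $f(x)-f^*\ge\sigma e^\ell$ for all feasible $x$ near $x^*$.*

*(i) If the points $x^j\ne x^*$ are feasible, $x^j\to x^*$, and $b(x^j)+J(x^j)\mu^j=0$, then $\|\mu^j\|\,\|x^j-x^*\|^{k-\ell}\to\infty$.*

*(ii) Every KKT point $x\ne x^*$ sufficiently close to $x^*$ satisfies $q(x)<q(x^*)$.*

**Proof** At $(x^j,\mu^j)$, inequality (2.1) gives $\sigma e^\ell\le(1+\|\mu^j\|_1)\omega(e)e^k$. This proves part (i).

Let $r=\operatorname{rank}J(x^*)$. Near $x^*$, $s_r(x)$ is bounded away from zero, so that $\operatorname{rank}J(x)\ge r$. If part (ii) fails, there are KKT points $x^j\to x^*$, $x^j\ne x^*$, with $\operatorname{rank}J(x^j)=r$. At these points $b$ lies in the range of $J$, which equals $JV_r$. Hence $b+J\mu^r=0$. The vectors $\mu^r(x^j)$ are bounded by (2.3), which contradicts part (i). $\diamond$

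**Corollary 2.3.** *Let $f,g$ be of class $C^k$, $k\ge2$, and let $T$ be any set of KKT points that satisfy the growth hypothesis of Theorem 2.2. Then each $x\in T$ has depth at most $q(x)$ in $T$, and $T^{(m+1)}=\emptyset$. In particular, this holds for $T=\mathcal S$ when the data are $C^2$.*

**Proof** We show by induction that $q\ge j$ on $T^{(j)}$. This is clear for $j=0$. A point of $T^{(j+1)}$ is a limit of other points of $T^{(j)}$, so its corank is at least $j+1$ by Theorem 2.2(ii). Finally, $q\le m$. $\diamond$

**Example** Let $f(x)=x^2$ and $g(x)=|x|^{k+\alpha}\sin\log|x|$, with $0<\alpha<1$. The data are $C^k$. The positive zeros of $g$ at which $g'<0$ are KKT points, with multipliers $2x^{2-k-\alpha}$. Thus the exponent $k-2$ given by Theorem 2.2(i) under quadratic growth cannot be increased.

We now show that the depth bound is attained. Fix an integer $q\ge1$. Let $X_0=\{0\}$, let $X_j$ be the set of sums of $j$ distinct terms of the sequence $2^{-1},2^{-2},\dots$, and let $X=X_0\cup\dots\cup X_q$. Every point of $X_j$ is a limit of points of $X_{j+1}$.

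**Lemma 2.4.** *There are functions $\gamma_1,\dots,\gamma_q\in C^\infty(\mathsf R)$ such that*

*(i) $\gamma_j\le0$ on $X$;*

*(ii) $\gamma_j=0$ and $\gamma_j'<0$ on $X_j$;*

*(iii) $\gamma_j=\gamma_j'=0$ on $X_0\cup\dots\cup X_{j-1}$.*

*In particular, $\gamma_q=0$ on $X$.*

**Proof** Let $y\in X_j$, $j\ge1$, have smallest term $2^{-l}$, and put $U_y=(y-2^{-l-q-1},\,y+2^{-l})$. A dyadic rational in $U_y$ to the left of $y$ has more than $q$ binary digits equal to one. A dyadic rational in $U_y$ to the right of $y$ has more than $j$ such digits. Hence all points of $X\cap U_y$ other than $y$ lie to the right of $y$ and belong to $X_{j+1}\cup\dots\cup X_q$.

Choose a smooth $\chi_y\ge0$ with compact support in $U_y$ and $\chi_y(y)=1$, and set

$$\gamma_j(t)=\sum_{y\in X_j}\varepsilon_y\,(y-t)\,\chi_y(t).$$

Here $\varepsilon_y>0$ is chosen so that, in some enumeration of $X_j$, the $N$th term has $C^N$ norm at most $2^{-N}$. The series can then be differentiated term by term any number of times. The three properties follow from the description of $X\cap U_y$. $\diamond$

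**Theorem 2.5.** *Let $n\ge1$, and let $a_1,\dots,a_m\in\mathsf R^{n-1}$ be positively dependent and of rank $m-q$. There is a $C^\infty$ program (1.1) in $\mathsf R^n$ with $f(x)=\|x\|^2$, $g(0)=0$, and $\nabla g_i(0)=(a_i,0)$, for which the classical second-order sufficient condition holds at every point of $\{0\}\times X$. The origin has depth exactly $q$ in $\mathcal S$.*

**Proof** The negative of one of the vectors lies in the cone generated by the others. By Carathéodory's theorem, after renumbering, $\{a_i\mid i\in I\}$ with $I=\{q+1,\dots,m\}$ is a basis of the span of all the vectors, and

$$-a_q=\sum_{i\in I}\lambda_ia_i,\qquad\lambda_i\ge0 .$$

Put $\bar a=\sum_{i\in I}a_i$. For $x=(z,t)\in\mathsf R^{n-1}\times\mathsf R$, define

$$g_j=a_j^Tz+\gamma_j(t)\ \ (j<q),\qquad g_q=(a_q-t\bar a)^Tz+\gamma_q(t),\qquad g_i=a_i^Tz\ \ (i\in I).$$

The values and gradients at the origin are as stated, and the second-order condition holds there with $\mu=0$.

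Let $t\in X_j$ with $j\ge1$. The point $(0,t)$ is feasible, and the constraints $j$, $q$, and $i\in I$ are active. Put $\mu_j=2t/|\gamma_j'(t)|$.

- If $j=q$, put $\mu_i=\mu_q(\lambda_i+t)$ for $i\in I$.
- If $j<q$, write $a_j=\sum_{i\in I}\beta_ia_i$ and put $\mu_i=\mu_q(\lambda_i+t)-\mu_j\beta_i$ for $i\in I$, with $\mu_q>0$ so large that all these numbers are positive.

Set the other components of $\mu$ to zero. Lemma 2.4 gives $\mu\in\mathcal M((0,t))$.

A critical direction $(w,\tau)$ is orthogonal to $\nabla f(0,t)=(0,2t)$, so $\tau=0$. The constraints are affine in $z$, so the Hessian form of the Lagrangian on such a direction is $2\|w\|^2$. Hence the second-order condition holds, and $\{0\}\times X\subset\mathcal S$. The depth of the origin is therefore at least $q$, and it is at most $q$ by Corollary 2.3. $\diamond$

For $n=1$ the theorem gives the program

$$\min_t t^2\quad\text{subject to }\gamma_j(t)\le0,\quad j=1,\dots,m, \tag{2.4}$$

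in which the origin has depth $m$. For $n=2$, $m\ge2$, $a_1=0$, and $a_2=\dots=a_m=1$, it gives depth $m-1$ although $\mathcal M(0)$ is only a half-line. The depth is thus not controlled by the dimension of the multiplier set.

## 3. An Update Rule for the Penalty Parameter.

We show that $c$ can be selected automatically once a rough bound on the distance to the solution is known. Let $\phi_c=f+cP$. At a point $x$, we use the following SQP subproblem for (1.3), which is of the type described in [11]:

$$\min_{d,\zeta}\ \nabla f(x)^Td+c\zeta+\tfrac12\|d\|^2\quad\text{subject to } g_i(x)+\nabla g_i(x)^Td\le\zeta\ \ (i=1,\dots,m),\quad\zeta\ge0. \tag{3.1}$$

It has a unique solution $(d,\zeta)$, and a multiplier $\mu\ge0$ with

$$\nabla_x\mathcal L(x,\mu)=-d,\quad\|\mu\|_1\le c,\quad\|\mu\|_1\zeta=c\zeta,\quad\mu_i\big(g_i(x)+\nabla g_i(x)^Td-\zeta\big)=0. \tag{3.2}$$

Let $\hat\phi=f(x)+\nabla f(x)^Td+c\zeta$ be the predicted value, and let $\Delta=\phi_c(x)-\hat\phi$. From (3.2) and $\mathcal L(x,\mu)\le\phi_c(x)$ we obtain

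$$\mathcal L(x,\mu)=\hat\phi+\|d\|^2,\qquad\Delta\ge\|d\|^2. \tag{3.3}$$

Given $x^0$ and a radius $\rho\ge0$, Algorithm $E(x^0,\rho)$ is as follows.

1. Set $c=1$ and $x=x^0$.
2. Solve (3.1).
3. If $\|x+d-x^0\|>\rho$ or $\zeta>c^2\|d\|^2$, double $c$, reset $x=x^0$, and go to step 2.
4. Otherwise the step is *accepted*. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\phi_c(x+td)\le\phi_c(x)-\frac12t\Delta$, replace $x$ by $x+td$, and go to step 2.

The iterates $x^k$ are the successive points at which (3.1) is solved. They all lie in $B(x^0,\rho)$. A *stage* consists of the iterations with one value of $c$.

In the rest of this section we fix $x^*\in\mathcal S$, $\mu^*\in\mathcal M(x^*)$, and $R\in(0,1]$ such that (1.2) holds on $B(x^*,R)$. The first lemma is a form of [3, Theorem 3.4(iii)].

**Lemma 3.1.** *There is $c_0\ge\|\mu^*\|_1$ such that $\phi_{c_0}(x)-f^*\ge\sigma e^2$ on $B(x^*,R)$.*

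**Proof** We have $f(x)+\|\mu^*\|_1P(x)\ge\mathcal L(x,\mu^*)\ge f^*-Ke^2$. Take $c_0=\|\mu^*\|_1+1+K/\sigma$. If $P(x)\ge\sigma e^2$, the claim follows from this inequality. Otherwise it follows from (1.2). $\diamond$

The next estimate holds also when $c$ is too small for the penalty to be exact. Its explicit dependence on $c$ is the reason for the test in step 3.

**Lemma 3.2.** *There is $K_0>0$ such that, for each $c\ge1$, there is $R_c\in(0,R]$ with the following property. If $(d,\zeta)$ solves (3.1) and $x,\,x+d\in B(x^*,R_c)$, then*

$$|\hat\phi-f^*|\le K_0c^2\|d\|^2+\zeta+\tfrac\sigma4e^2, \tag{3.4}$$

$$\tfrac\sigma4e^2+(c-c_0-1)\zeta\le K_0c^2\|d\|^2. \tag{3.5}$$

**Proof** In this proof $K$ and $\omega$ do not depend on $c$. Let $u=x-x^*$ and $I=\{i\mid\mu_i>0\}$. For $i\in I$ we have $g_i(x)=\zeta-\nabla g_i(x)^Td\ge-K\|d\|$. Hence $I\subset\mathcal A(x^*)$ if $R_c$ is small, and then

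$$|\nabla g_i(x^*)^Tu|\le|g_i(x)|+Ke^2\le K(\zeta+\|d\|+e^2),\qquad i\in I. \tag{3.6}$$

The vector $w=\nabla_x\mathcal L(x^*,\mu)$ satisfies $\|w\|\le\|d\|+Kce$. It belongs to $\nabla f(x^*)+W_I$, where $W_I$ is the span of the vectors $\nabla g_i(x^*)$, $i\in I$. There are finitely many subspaces $W_I$. For small $R_c$, therefore, $\|w\|$ is less than the distance from $\nabla f(x^*)$ to each of them that does not contain it. It follows that $w\in W_I$, and so

$$w=\sum_{i\in I}\nu_i\nabla g_i(x^*)\quad\text{with }\|\nu\|_1\le K\|w\|.$$

By (3.6),

$$|w^Tu|\le K(\|d\|+ce)(\zeta+\|d\|+e^2). \tag{3.7}$$

We apply the trapezoidal rule to $h(t)=\mathcal L(x^*+tu,\mu)$:

$$h(1)-h(0)-\tfrac12\big(h'(0)+h'(1)\big)=\int_0^1\big(\tfrac12-t\big)\big(h''(t)-h''(0)\big)\,dt .$$

The integral is at most $c\,\omega(e)e^2$ in absolute value. Moreover, $h(0)=f^*$, $h(1)=\hat\phi+\|d\|^2$, $h'(0)=w^Tu$, and $h'(1)=-d^Tu$. Using (3.7), we obtain

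$$|\hat\phi-f^*|\le K\|d\|^2+Kce\|d\|+K(\|d\|+ce)(\zeta+e^2)+c\,\omega(e)e^2 .$$

The second term is at most $\frac\sigma8e^2+\frac{2K^2}{\sigma}c^2\|d\|^2$. We decrease $R_c$ so that $K(\|d\|+ce)\le\min\{1,\sigma/16\}$ and $c\,\omega(e)\le\sigma/16$. This proves (3.4).

By Taylor's theorem, $f(x+d)\le\hat\phi-c\zeta+K\|d\|^2$ and $P(x+d)\le\zeta+K\|d\|^2$. Lemma 3.1 at $x+d$, together with $\|u+d\|^2\ge\frac12e^2-\|d\|^2$, gives

$$\tfrac\sigma2e^2+(c-c_0)\zeta\le\hat\phi-f^*+K\|d\|^2 .$$

Combining this with (3.4) and enlarging $K_0$, we obtain (3.5). $\diamond$

**Theorem 3.3.** *Let $x^*\in\mathcal S$. There are positive constants $K^*$, $\bar\rho$, $\bar c$, and $\eta<1$, depending only on the program and on $x^*$, such that, if*

$$K^*\|x^0-x^*\|^{1/2}\le\rho\le\bar\rho, \tag{3.8}$$

*then Algorithm $E(x^0,\rho)$ has the following properties.*

*(i) The parameter $c$ never exceeds $\bar c$.*

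*(ii) At every accepted step, $\|x-x^*\|\le K\|d\|$.*

*(iii) In the last stage, $0\le\phi_c(x^{k+1})-f^*\le(1-\eta)(\phi_c(x^k)-f^*)$, and $x^k\to x^*$ R-linearly.*

*(iv) For $0<\varepsilon<\frac12$, an accepted step with $\|d\|\le\varepsilon$ occurs within the first $K\log(1/\varepsilon)$ subproblems.*

**Proof** Let $\bar c\ge c_0+1+K_0$ be a power of two, and let $\bar\rho=\frac12\min\{R_1,R_2,R_4,\dots,R_{\bar c}\}$. Constants may now depend on $\bar c$. Put $e_0=\|x^0-x^*\|$. We will take $K^*\ge1$, so that $e_0\le\rho$ and $B(x^0,\rho)\subset B(x^*,2\bar\rho)$.

Suppose that the stage $c=\bar c$ is reached. At each of its iterates,

$$\sigma e^2\le\phi_c(x)-f^*\le\phi_c(x^0)-f^*\le Ke_0 .$$

Since $c\ge\|\mu^*\|_1$, the constraints of (3.1) give $c\zeta\ge(\mu^*)^T(g(x)+\nabla g(x)^Td)$. Hence

$$\hat\phi\ge\mathcal L(x,\mu^*)+\nabla_x\mathcal L(x,\mu^*)^Td\ge f^*-Ke^2-Ke\|d\| .$$

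By (3.3), $\|d\|^2\le Ke_0+K\sqrt{e_0}\,\|d\|$. Thus $\|d\|\le K\sqrt{e_0}$ and $\|x+d-x^0\|\le K\sqrt{e_0}$. We take $K^*$ at least as large as this last constant. Then $x+d\in B(x^0,\rho)$, and (3.5) gives $\zeta\le\bar c^2\|d\|^2$. The step is therefore accepted, which proves part (i).

At an accepted step of any stage, Lemma 3.2 applies and $\zeta\le\bar c^2\|d\|^2$. Then (3.5) gives $e\le K\|d\|$, which is part (ii), and (3.4) gives $|\hat\phi-f^*|\le K\|d\|^2$. By (3.3), the quantity $D=\phi_c(x)-f^*=\Delta+\hat\phi-f^*$ satisfies $|D|\le K\Delta$.

Taylor's theorem and the convexity of the maximum give

$$\phi_c(x+td)\le\phi_c(x)-t\Delta+Kt^2\|d\|^2,\qquad 0\le t\le1 .$$

Since $\|d\|^2\le\Delta$, the step sizes are bounded away from zero. Consequently, for some $\eta\in(0,1)$, the next value $D^+$ satisfies

$$D^+\le D-\eta\max\{|D|,\|d\|^2\}. \tag{3.9}$$

The last stage has infinitely many steps, and $|D|\le K$. A negative value of $D$ would, by (3.9), grow geometrically in absolute value, which is impossible. Hence $0\le D^+\le(1-\eta)D$ and $\eta\|d\|^2\le D$. Together with part (ii), this proves part (iii).

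Finally, consider consecutive accepted steps with $\|d\|>\varepsilon$ in one stage. By (3.9), at most $K\log(1/\varepsilon)$ of them have $D\ge\varepsilon^2$, at most $1+2/\eta$ have $|D|<\varepsilon^2$, and at most $K\log(1/\varepsilon)$ have $D\le-\varepsilon^2$. There are at most $1+\log_2\bar c$ stages, each with at most one rejected step. This proves part (iv). $\diamond$

## 4. The Number of Trials.

It remains to find a radius that satisfies (3.8). One of the $m+1$ residuals (2.2) provides it.

**Lemma 4.1.** *Let $x^*\in\mathcal S$ and $r=m-q(x^*)$. For all $x$ near $x^*$,*

$$\kappa e^2\le\delta_r(x)\le Ke .$$

*If the data are analytic near $x^*$, the lower bound holds for all of $\delta_0,\dots,\delta_m$.*

**Proof** Let $\mu^*\in\mathcal M(x^*)$. The functions $P$, $\|b+J\mu^*\|$, and $s_{r+1}$ are locally Lipschitz and vanish at $x^*$. If $\mu'$ is the orthogonal projection of $\mu^*$ on $V_r(x)$, then

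$$\delta_r(x)\le P(x)+\|b(x)+J(x)\mu'\|\le P(x)+\|b(x)+J(x)\mu^*\|+s_{r+1}(x)\|\mu^*\|\le Ke .$$

By (2.3), $\mu^r(x)$ is bounded near $x^*$. Lemma 2.1 with $k=2$ then gives $|f(x)-f^*|\le K\delta_r(x)+o(e^2)$. Since $P\le\delta_r$, the lower bound follows from (1.2). In the analytic case $\omega=0$, so no bound on the multiplier is needed. $\diamond$

Put $\psi(\delta)=1/\log(2+1/\delta)$ for $\delta>0$, and $\psi(0)=0$. For $r=0,\dots,m$, *trial $r$* is the method

$$x^0\longmapsto E\big(x^0,\psi(\delta_r(x^0))\big).$$

It uses only function values and first derivatives, and it has no parameter to be supplied. We can now state the main result.

**Theorem 4.2.**

*(i) Let $f,g$ be of class $C^2$ and let $x^*\in\mathcal S$. From every $x^0$ sufficiently close to $x^*$, trial $m-q(x^*)$ converges to $x^*$ and has all the properties in Theorem 3.3. In particular, the $m+1$ trials cover the program.*

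*(ii) No family of $m$ methods covers the $C^\infty$ program (2.4). This remains true if convergence is required only from almost every point of each neighborhood.*

*(iii) Suppose that a randomized method for (2.4) converges to each $x^*\in\mathcal S$ with probability at least $\pi_0$ from every point of some neighborhood of $x^*$. Then $\pi_0\le1/(m+1)$. A uniformly chosen trial achieves $\pi_0=1/(m+1)$ on every $C^2$ program.*

**Proof** Let $r=m-q(x^*)$. If $x^0=x^*$, then $\rho=0$ and (3.8) holds. Otherwise, Lemma 4.1 gives $\psi(\kappa e_0^2)\le\rho\le\psi(Ke_0)$. As $e_0\to0$, the right-hand side tends to zero, while the left-hand side divided by $\sqrt{e_0}$ tends to infinity. Hence (3.8) holds for small $e_0$, which proves part (i).

For part (ii), suppose that a family covers (2.4) in the almost everywhere sense. For $y\in X$, let $N_y$ be the corresponding open neighborhood. Put $y_0=0$. Every point of $X_j$ is a limit of points of $X_{j+1}$, so we can choose successively

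$$y_{j+1}\in X_{j+1}\cap N_{y_0}\cap\dots\cap N_{y_j},\qquad j=0,\dots,m-1 .$$

The open set $N_{y_0}\cap\dots\cap N_{y_m}$ contains $y_m$. From almost every point of this set, the family must produce sequences converging to each of the $m+1$ distinct points $y_0,\dots,y_m$. It therefore has at least $m+1$ members.

For part (iii), the same construction gives a starting point with $m+1$ disjoint events, each of probability at least $\pi_0$. The last assertion follows from part (i). $\diamond$

The lower bound holds even for methods that have complete knowledge of $f$ and $g$, and even if only solutions satisfying the classical second-order condition must be covered. It concerns convergence to a specified solution, and does not prevent a method from finding a better one. By part (i), the best feasible limit of the $m+1$ trials is at least as good as $x^*$ whenever $x^0$ is close enough to $x^*$.

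We now add equality constraints $h(x)=0$, with $h:\mathsf R^n\to\mathsf R^p$. We define $P$ and $\mathcal S$ by writing them as $\pm h(x)\le0$. This doubling does not double the number of trials.

**Corollary 4.3.** *For $C^2$ programs with $n$ variables, $m\ge0$ inequalities, and $p\ge1$ equalities, $m+\min\{n,p\}+1$ trials suffice to cover the program. For some $C^\infty$ program of these dimensions, no smaller family of methods does.*

**Proof** Run Algorithm $E$ on the doubled form, but give $J$ only one column for each $h_j$. The proof of Lemma 4.1 is unchanged, with $r=\operatorname{rank}J(x^*)$, because Lemma 2.1 allows multipliers of either sign. At $x^*$ the new columns are $(\nabla h_j(x^*),0)$, so $r\le m+\min\{n,p\}$.

For the lower bound, let $p'=\min\{n,p\}$ and $f(x)=\|x\|^2$. On $x_1$, impose the constraints from Lemma 2.4 with $q=m+1$, taking the last one as an equality. On each of $x_2,\dots,x_{p'}$, impose the constraint from Lemma 2.4 with $q=1$ as an equality. Let the remaining $h_j$ vanish identically.

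Consider the points whose first $p'$ coordinates lie in the corresponding sets $X$ and whose other coordinates are zero. They are feasible. For each nonzero coordinate, we assign a positive multiplier as in Theorem 2.5, and this coordinate then vanishes in all critical directions. In the other coordinates, the Hessian of the Lagrangian is $2I$. All these points therefore belong to $\mathcal S$.

Define the level of such a point as the total number of binary ones in its coordinates. A point of level $j<m+p'$ is a limit of points of level $j+1$. The proof of Theorem 4.2(ii) now applies. $\diamond$

## 5. A Single Trial.

We return to (1.1) and select one trial from the data at the starting point. Let $\hat r(x)$ be the largest $r\in\{0,\dots,m\}$ such that

$$\delta_r(x)<s_r(x)^4 .$$

The index $r=0$ always qualifies. The *selected method* runs trial $\hat r(x^0)$. By Theorem 4.2(ii), no method can succeed from almost every point near every solution of (2.4). We show that the selected method nevertheless fails only on a very thin set.

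**Lemma 5.1.** *Let $h:\mathsf R^n\to\mathsf R$ be of class $C^2$. For small $\varepsilon>0$, the set*

$$T(h,\varepsilon)=\{x\in B(x^*,1)\mid\|\nabla h(x)\|\ge\varepsilon^{1/3},\ |h(x)|\le2\varepsilon^{2/3}\|\nabla h(x)\|\}$$

*has Lebesgue measure at most $C\varepsilon^{1/3}$, where $C$ does not depend on $\varepsilon$.*

**Proof** Let $\Lambda>0$ bound $\|\nabla^2h\|$ on $B(x^*,2)$. For $j=1,\dots,n$, let $T_j$ be the part of $T(h,\varepsilon)$ where $|\partial_jh|\ge\|\nabla h\|/\sqrt n$. These sets cover $T(h,\varepsilon)$.

Let $x\in T_j$, and consider the segment of half-length $4\sqrt n\,\varepsilon^{2/3}$ centered at $x$ in the $j$th coordinate direction. For small $\varepsilon$, we have $|\partial_jh|\ge\frac12|\partial_jh(x)|$ on this segment. Since $|h(x)|\le2\sqrt n\,\varepsilon^{2/3}|\partial_jh(x)|$, the segment contains a zero of $h$, at which $|\partial_jh|\ge\varepsilon^{1/3}/(2\sqrt n)$.

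By Rolle's theorem, two such zeros on the same line are at least $\varepsilon^{1/3}/(2\sqrt n\Lambda)$ apart. Each line in the $j$th direction therefore contains $O(\varepsilon^{-1/3})$ of them, and meets $T_j$ in a set of length $O(\varepsilon^{1/3})$. The claim follows from Fubini's theorem. $\diamond$

**Theorem 5.2.** *Let $f,g$ be of class $C^2$ and let $x^*\in\mathcal S$. There is a set $\mathcal E$ such that, from every $x^0\notin\mathcal E$ near $x^*$, the selected method converges to $x^*$ with the properties in Theorem 3.3. This set satisfies the following.*

*(i) For some $\kappa>0$ and all small $t>0$, the outer Lebesgue measure of $\mathcal E\cap B(x^*,t)$ is at most $\exp(-\kappa/\sqrt t)$.*

*(ii) If the data are analytic near $x^*$, then $\mathcal E$ is empty.*

**Proof** Write $\delta=\delta_{\hat r(x)}(x)$ and $r=m-q(x^*)$. Near $x^*$, $\delta_r$ is small and $s_r$ is bounded away from zero. Hence $\hat r(x)\ge r$ and $\delta\le\delta_r(x)\le Ke$. The upper bound in (3.8) thus holds for $\rho=\psi(\delta)$.

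Let $\mathcal E$ be the set of points in a sufficiently small neighborhood of $x^*$ at which the lower bound in (3.8) fails. For $x\in\mathcal E$ we have $e>0$ and $\psi(\delta)<K^*\sqrt e$, so that

$$\delta\le2\exp\big(-1/(K^*\sqrt e)\big). \tag{5.1}$$

For analytic data, this contradicts Lemma 4.1 when $e$ is small. This proves part (ii).

In general, let $x\in\mathcal E$. By (5.1), $P(x)\le\delta<\sigma e^2$, so (1.2) gives $f(x)-f^*\ge\sigma e^2$. Lemma 2.1 with $\mu=0$ then gives $\|\nabla f(x)\|\ge\kappa e$.

The vector $\mu=\mu^{\hat r}(x)$ satisfies $\|\nabla f(x)+\nabla g(x)\mu\|\le\delta\le\frac12\|\nabla f(x)\|$. In particular $\mu\ne0$, so $\hat r\ge1$, and for some $i$,

$$|\mu_i|\,\|\nabla g_i(x)\|\ge\|\nabla f(x)\|/(2m).$$

We combine this with (2.3), the definition of $\hat r$, the inequality $|\mu_ig_i(x)|\le\delta$, and (5.1). For small $e$ we obtain

$$\|\nabla g_i(x)\|\ge\frac{s_{\hat r}(x)}{2m}>\frac{\delta^{1/4}}{2m}\ge\delta^{1/3},\qquad\frac{|g_i(x)|}{\|\nabla g_i(x)\|}\le\frac{2m\delta}{\kappa e}\le\delta^{2/3}. \tag{5.2}$$

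If $\delta=0$, then $x$ is a zero of $g_i$ with nonzero gradient. Such points form a null set.

Now let $\delta>0$ and $e\le t$, and put $\varepsilon_t=2\exp(-1/(K^*\sqrt t))$. By (5.1), $\delta\in[2^{-j}\varepsilon_t,2^{1-j}\varepsilon_t]$ for some $j\ge1$. By (5.2), $x\in T(g_i,2^{-j}\varepsilon_t)$. Summing the bounds of Lemma 5.1 over $i$ and $j$ gives an outer measure of at most $K\varepsilon_t^{1/3}$. This proves part (i). $\diamond$

## 6. Conclusions.

For $C^2$ programs with $m$ inequality constraints, the accumulation seen in Robinson's example can be nested only finitely often. KKT points that approach a solution with quadratic growth have smaller corank than that solution, and this limits the depth to $m$.

The same invariant settles the cost of selecting the penalty parameter. Once the corank is guessed, one singular value decomposition and a doubling rule give local linear convergence from a primal starting point. There are $m+1$ possible guesses, and in the worst case no family of fewer methods reaches every solution from its neighborhood. A single guess suffices for analytic data, and in general for all starting points outside an exponentially thin set.

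We have not estimated the size of the neighborhoods in terms of computable quantities, and we have not tested the methods numerically. The analysis relies on the constraints being finitely many scalar functions. Whether a finite depth bound holds for semidefinite constraints is a question for further work.
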